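# CHARACTERIZATIONS OF THE CONVEX CONES THAT ADMIT JAHN'S DUALITY FOR REGULAR CONVEX VECTOR OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the ordering cones in a real linear space for which Jahn's Lagrangian duality holds in all vector optimization problems with convex upper image and stable scalarizations. Without a closedness assumption, all minimal elements are always dual feasible if and only if the cone is solid. For upper images that are closed in the convex core topology, we characterize the cones for which the dual feasible set is always the complement of the core of the upper image. For a closed generating cone in a Banach space, this property is equivalent to the dual feasibility of all minimal elements of such problems. It fails exactly when some positive operator has cofinal range in $c_0$ or in an infinite-dimensional separable reflexive Banach lattice. The same property characterizes the closed generating constraint cones for which the Fritz John rule always holds. For Orlicz spaces over $[0,1]$ or $\mathbb N$, given by a finite Young function that vanishes only at zero, the property holds if and only if the lower growth index is infinite. The resulting cones have empty quasi-relative interior and, in the sequence case, are not sequentially normally compact.

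**Keywords.** Vector optimization, strong duality, nonsolid convex cones, convex core topology, multiplier rule, Banach lattices, Orlicz spaces

**Mathematics Subject Classification.** 90C48, 90C29, 49N15, 46B40, 46E30

## 1. Introduction

A strong duality theorem certifies optimality by a linear functional. In the approach of Jahn [12], the certificate for a vector optimization problem consists of a positive weight for the objective and a Lagrange multiplier for the constraints. Both come from separation theorems, so the cones involved are traditionally assumed to be solid. The natural cones of most function spaces are not solid, including those used for entropy problems and for unbounded financial positions.

The literature offers three main substitutes for solidness:

- *Generalized interiors.* Günther, Khazayel and Tammer [10] extend Jahn's approach to relatively solid cones in real linear spaces (see also Adán, Novo [1] and Cuong, Tran [7]). Quasi-relative interiors and quasi-interiors are used by Borwein, Lewis [4], Boţ, Csetnek [6] and Grad, Pop [9].
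- *Compactness conditions.* These prevent normalized approximate multipliers from tending to zero. Examples are finite codimensionality (see Liu, Lü, Zhang, Zhang [19]), the compact epi-Lipschitz property (see Borwein, Lucet, Mordukhovich [5]) and sequential normal compactness (see Mordukhovich [20]). For closed generating cones, the first two amount to solidness. The third is the weakest: in nonseparable spaces it need not imply the second (Fabian, Mordukhovich [8]).
- *Conditions on the individual problem.* Here one assumes regularity or closedness properties of sets built from the data (see Zowe, Kurcyusz [23] and Khanh, Khoa, Mo [15]).

In this paper, we ask for a condition on the cone that is both necessary and sufficient. We work in the framework of [10], with problems whose upper image is convex and whose scalarizations are stable. If the upper image is otherwise arbitrary, then solidness is necessary for strong duality (Theorem 4.1).

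The answer changes for upper images that are closed in the convex core topology, as in the converse duality theorem of [10]. The dual feasible set then equals the complement of the core of the upper image, for all problems, precisely when the cone belongs to a larger class (Theorem 4.2). We call these cones *supporting* and prove the following.

- In a real linear space, supporting cones are characterized by a condition on sequences of positive functionals (Theorem 3.1).
- For closed generating cones in Banach spaces, there are only two obstructions: a positive operator with cofinal range in $c_0$, and one with cofinal range in an infinite-dimensional separable reflexive Banach lattice (Theorem 3.2).
- Let $\Phi$ be a finite Young function vanishing only at zero. The positive cone of its Orlicz space over $[0,1]$ or $\mathbb N$ is supporting if and only if the relevant lower growth index of $\Phi$ is infinite (Theorem 3.3).
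- A closed generating constraint cone in a Banach space is supporting if and only if Karlin's constraint qualification always yields stability for continuous convex data, and if and only if the Fritz John rule always holds for smooth data (Theorem 4.3).

In particular, the nonnegative subexponential and subgaussian random variables form supporting cones. Neither the intrinsic core nor the quasi-relative interior detects such cones, since both are empty for every closed supporting cone that is not solid. The Orlicz sequence spaces show that sequential normal compactness is not necessary either.

The necessity of solidness for closed generating cones in *separable* Banach spaces is essentially known (see [4] and [20, Ch. 2]). In the nonseparable case, the closest earlier work known to us, besides [8], is Wnuk's study [22] of the dual positive Schur property (see Remark 3.1).

## 2. Preliminaries

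Let $E$ be a real linear space with algebraic dual $E'$, and let $\tau_c$ be the convex core topology, i.e., the finest locally convex topology on $E$. The core of a set $P\subseteq E$ is

$$\operatorname{cor}P:=\{y\in P\mid \forall v\in E\ \exists\varepsilon>0:\ y+[0,\varepsilon]v\subseteq P\},$$

and $\operatorname{icor}P$ is the core relative to the affine hull. The set $P$ is *solid* if $\operatorname{cor}P\ne\emptyset$ and *relatively solid* if $\operatorname{icor}P\neq\emptyset$. It is *algebraically closed* if $[\bar y,y)\subseteq P$ implies $y\in P$. We write $\operatorname{cone}U$ for the set of finite nonnegative combinations of elements of $U$.

Throughout, $K\subseteq E$ is a convex cone containing $0$, and $y\leqq z$ means $z-y\in K$. We put

$$\ell(K):=K\cap(-K),\qquad K^+:=\{k'\in E'\mid \forall k\in K:\ k'(k)\ge0\}.$$

The cone $K$ is *generating* if $K-K=E$, or equivalently, if $\ell(K^+)=\{0\}$. Solid cones are generating. A set $P$ is an *upper set* if $P+K=P$. A linear functional bounded below on a nonempty upper set belongs to $K^+$, so the usual separation theorems (see Holmes [11]) take the following form.

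**Proposition 2.1.** *Let $P$ be a nonempty convex upper set and $y\in E$.*

1° *If $P$ is $\tau_c$-closed and $y\notin P$, then $k'(y)<\inf_Pk'$ for some $k'\in K^+\setminus\{0\}$.*

2° *If $K$ is solid and $y\notin\operatorname{cor}P$, then $k'(y)\le\inf_Pk'$ for some $k'\in K^+\setminus\{0\}$.*

In a Banach space $E$, the symbols $\operatorname{cl}$ and $\operatorname{int}$ refer to the norm, $B_E$ is the closed unit ball, and $E^*$ is the topological dual. By Baire's theorem, the core of a closed convex set is its interior. Together with Robinson [21, Lem. 1], this gives the next lemma.

**Lemma 2.1.** *Let $X,Z$ be Banach spaces, and let $G\subseteq X\times Z$ be closed and convex with bounded projection onto $X$. Then its projection $A$ onto $Z$ satisfies $\operatorname{cor}(\operatorname{cl}A)=\operatorname{int}A$.*

Several results use the assumption

$$E\text{ is a Banach space, and }K\text{ is norm closed and generating.}\tag{2.1}$$

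In this case, the Krein–Šmulian theorem (see [3, Ch. 2]) provides $\gamma>0$ such that every $y\in E$ can be written as

$$y=k_1-k_2,\qquad k_1,k_2\in K,\qquad \|k_1\|+\|k_2\|\le\gamma\|y\|.\tag{2.2}$$

A standard argument shows that the algebraic and topological notions then agree.

**Lemma 2.2.** *Suppose that (2.1) holds. For a convex upper set, algebraic closedness, $\tau_c$-closedness and norm closedness are equivalent. Moreover, $K^+\subseteq E^*$.*

*Proof.* Norm closed sets are $\tau_c$-closed, and these are algebraically closed. Let $P$ be an algebraically closed upper set and $y\in\operatorname{cl}P$. By (2.2), there are $y_n\in P$ and $k_n\in K$ with $y_n\leqq y+k_n$ and $\|k_n\|\le4^{-n}$. For $k:=\sum_n2^nk_n\in K$, we have $y_n\leqq y+2^{-n}k$. Hence $y+tk\in P$ for all $t>0$, and so $y\in P$.

In particular, $\{k'\ge0\}$ is norm closed for every $k'\in K^+$, which makes $k'$ continuous. □

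Finally, we recall three classical results.

**Proposition 2.2.**

1° (James; see [18, Sec. 1.c]) *A Banach space with an unconditional basis is reflexive, or it has a normalized block basis equivalent to the unit vector basis of $\ell^1$ or of $c_0$.*

2° (see [2, Sec. 4.1]) *If the norm of a Banach lattice is not order continuous, then there is an order bounded disjoint positive sequence whose norms are bounded away from zero. If it is order continuous, then order intervals are weakly compact, and order bounded positive weakly null sequences are norm null.*

3° (Kakutani; see [2, Sec. 4.1]) *A Banach lattice with solid positive cone is isomorphic to a space $C(S)$ with $S$ compact. Hence it is reflexive only if it has finite dimension.*

## 3. Supporting cones

### 3.1. Cones in real linear spaces

**Definition 3.1** (Supporting cone). The cone $K$ is called *supporting* if, for every $\tau_c$-closed convex upper set $P$ and every $\bar y\in P\setminus\operatorname{cor}P$, there is $k'\in K^+\setminus\ell(K^+)$ with $k'(\bar y)=\min_Pk'$.

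For a sequence $(k_n')$ in $K^+$, consider the convex cone

$$D(k_n'):=\{y\in E\mid k_n'(y)\ge0\text{ for all sufficiently large }n\}\supseteq K.$$

**Theorem 3.1.** *The following assertions are equivalent:*

1° *$K$ is supporting.*

2° *$K$ is generating and, for every sequence $(k_n')$ in $K^+\setminus\{0\}$, some nonzero linear functional is nonnegative on $D(k_n')$.*

*Proof.* 2° ⇒ 1°. Let $P$ and $\bar y$ be as in Definition 3.1. We may assume $\bar y=0$. By convexity, there is $u\in E$ with $-tu\notin P$ for all $t>0$. Proposition 2.1 (1°) gives $k_n'\in K^+$ with

$$-k_n'(u)/n<\inf\nolimits_Pk_n'\le0,$$

and we normalize $k_n'(u)=1$. Then $y+\varepsilon u\in D(k_n')$ for all $y\in P$ and $\varepsilon>0$. The functional provided by 2° is therefore nonnegative on $P$, and it belongs to $K^+\setminus\{0\}=K^+\setminus\ell(K^+)$.

1° ⇒ 2°. The subspace $K-K$ is a $\tau_c$-closed upper set, and every functional bounded below on it belongs to $\ell(K^+)$. Thus $0\in\operatorname{cor}(K-K)$, i.e., $K$ is generating.

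Suppose that $(k_n')$ is a sequence in $K^+\setminus\{0\}$ such that only the zero functional is nonnegative on $D(k_n')$.

*Case 1: There is $u\in E$ with $k_n'(u)>0$ for infinitely many $n$.* Passing to a subsequence can only enlarge $D(k_n')$, so we may assume $k_n'(u)=1$ for all $n$. The set

$$P:=\{y\in E\mid\forall n:\ k_n'(y)\ge-1/n\}$$

is a $\tau_c$-closed convex upper set. It contains $0$, but no point $-tu$ with $t>0$. Every element of $D(k_n')$ has a positive multiple in $P$. Hence only the zero functional is nonnegative on $P$, contrary to 1°.

*Case 2: For every $y\in E$, we have $k_n'(y)=0$ for all large $n$.* Then $h_n':=\sum_jn^jk_j'$ is a well-defined element of $K^+$. Given $y\in E$, choose $m$ with $k_j'(y)=0$ for $j\ge m$, and choose $z\in K$ with $k_m'(z)>0$. For $t>0$, the expression $h_n'(y+tz)$ is a polynomial in $n$ with positive leading coefficient. Thus $y+tz\in D(h_n')$.

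Since $y$ and $t$ were arbitrary, only the zero functional is nonnegative on $D(h_n')$. Moreover, $h_n'(z)>0$ for all $n$. Case 1 applies to $(h_n')$ and again gives a contradiction. □

Recall that the quasi-relative interior of $K$ w.r.t. $\tau_c$ is

$$\operatorname{qri}K=\{u\in K\mid\forall k'\in K^+\setminus\ell(K^+):\ k'(u)>0\}.$$

**Corollary 3.1.** *Solid cones are supporting. Conversely, a supporting cone $K$ is solid if it is relatively solid, or if it is $\tau_c$-closed and $\operatorname{qri}K\ne\emptyset$.*

*Proof.* The first assertion follows from Proposition 2.1 (2°). A supporting cone is generating, so $\operatorname{icor}K=\operatorname{cor}K$. If it is also $\tau_c$-closed, then Definition 3.1 with $P=K$ gives $\operatorname{qri}K\subseteq\operatorname{cor}K$. □

### 3.2. Cones in Banach spaces

Assume (2.1). We call a sequence $(k_n')$ in $K^+\setminus\{0\}$ *vanishing* if every norm bounded sequence $(h_m')$ with

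$$h_m'\in\operatorname{cone}\{k_n'\mid n\ge m\}$$

is weak* null. Multiplying the $k_n'$ by positive numbers does not affect this property.

Let $Z$ be a Banach space ordered by a closed generating convex cone $Z_+$. A bounded linear operator $T:E\to Z$ is called *cofinal* if

$$T[K]\subseteq Z_+\qquad\text{and}\qquad T[E]-Z_+=Z.$$

Banach lattices are always ordered by their positive cones.

**Theorem 3.2.** *Suppose that (2.1) holds. The following assertions are equivalent:*

1° *$K$ is supporting.*

2° *There is no vanishing sequence.*

3° *There is no cofinal operator from $E$ into $c_0$ or into an infinite-dimensional separable reflexive Banach lattice.*

4° *Whenever $Z$ is separable and there is a cofinal operator $E\to Z$, the cone $Z_+$ is solid.*

*If $E$ is a Banach lattice with positive cone $K$, then these assertions are also equivalent to each of the following:*

5° *There is no vanishing sequence of pairwise disjoint functionals.*

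6° *No positive operator maps $E$ onto $c_0$ or onto an infinite-dimensional separable reflexive Banach lattice.*

*Proof.* 2° ⇒ 1°. Given $(k_n')$ in $K^+\setminus\{0\}$, choose a bounded sequence $h_m'\in\operatorname{cone}\{k_n'\mid n\ge m\}$ that is not weak* null. It has a nonzero weak* cluster point, which is nonnegative on $D(k_n')$. Now apply Theorem 3.1.

1° ⇒ 4°. Let $T:E\to Z$ be cofinal, with $Z$ separable. The absorbing set $A:=T[B_E]-Z_+$ is the projection of the closed convex set

$$\{(y,z)\in B_E\times Z\mid Ty-z\in Z_+\}.\tag{3.1}$$

By Lemma 2.1, $A$ is a neighborhood of $0$. So there is $\beta>0$ such that

$$\forall z\in Z\ \exists y\in E:\quad\|y\|\le\beta\|z\|,\quad Ty-z\in Z_+.\tag{3.2}$$

Let $(z_n)$ be dense in $Z_+\cap B_Z$, and put $w:=\sum_n2^{-n}z_n$. Every nonzero positive functional on $Z$ is positive at $w$. By separation, $Z_+-\mathbb R_+w$ is dense in $Z$.

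Consider the closed convex upper set

$$P:=\{y\in E\mid Ty+w\in Z_+\},$$

which contains $0$. Given $y\in E$ and $\varepsilon>0$, there are $\lambda>0$ and $z\in Z$ with $\|z\|<\varepsilon$ and $Ty+z+\lambda w\in Z_+$. By (3.2), we get $y+y_1\in\lambda P$ for some $y_1$ with $\|y_1\|\le\beta\varepsilon$. Thus $\mathbb R_+P$ is norm dense in $E$. Since $K^+\subseteq E^*$, no nonzero element of $K^+$ is nonnegative on $P$, and 1° yields $0\in\operatorname{cor}P$.

Given $z\in Z$, cofinality provides $y\in E$ with $z-Ty\in Z_+$. For small $t>0$, we have $ty\in P$, and hence $w+tz\in Z_+$. Therefore $w\in\operatorname{cor}Z_+$.

4° ⇒ 3°. The positive cone of $c_0$ is not solid, and Proposition 2.2 (3°) covers the reflexive case.

3° ⇒ 2°. Let $(k_n')$ be vanishing. For $k'\in K^+$, put

$$\|k'\|_K:=\sup\{k'(k)\mid k\in K\cap B_E\}\le\|k'\|.$$

This quantity is monotone and sublinear on $K^+$, and it is positive for $k'\neq0$. Hence

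$$\|a\|_W:=\Big\|\sum_n|a_n|k_n'\Big\|_K$$

is a lattice norm on the finitely supported sequences. The unit vectors form a 1-unconditional basis of the completion $W$. By (2.2), all finitely supported $a$ satisfy

$$\Big|\sum_na_nk_n'(y)\Big|\le\gamma\|a\|_W\|y\|.\tag{3.3}$$

A sequence of successive nonzero blocks of $(k_n')$ with nonnegative coefficients is again vanishing. We apply Proposition 2.2 (1°) and take moduli of the blocks. After replacing $(k_n')$ if necessary, one of the following cases occurs. In each case, $Ty:=(k_n'(y))_n$ defines a bounded positive operator into the indicated space $Z$.

(a) *$W$ is reflexive.* Put $Z:=W^*$ and use (3.3). We have $Z^*=W$, and $\|T^*a\|\ge\|a\|_W$ for all $a\ge0$ by density of the finitely supported sequences.

(b) *$\|\cdot\|_W$ is equivalent to the $\ell^1$-norm.* Then $(k_n')$ is bounded, and hence weak* null. Put $Z:=c_0$. Again, $\|T^*a\|\ge\|a\|_W$ for all $a\ge0$ in $Z^*=\ell^1$.

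(c) *$\|\cdot\|_W$ is equivalent to the $c_0$-norm, and $\|k_n'\|_K=1$.* Put $Z:=\ell^1$ and use (3.3). For $a\ge0$ in $Z^*=\ell^\infty$, we have $T^*a-a_nk_n'\in K^+$ for each $n$. Hence $\|T^*a\|\ge\sup_na_n$.

In all cases, there is $\delta>0$ with

$$\|T^*a\|\ge\delta\|a\|\qquad\text{for all positive }a\in Z^*.\tag{3.4}$$

Put $A:=T[B_E]-Z_+$. If $z\notin\operatorname{cl}A$, then separation gives a positive $a\in Z^*$ with $a(z)>\|T^*a\|$, so $\|z\|>\delta$. Thus $\delta B_Z\subseteq\operatorname{cl}A$. Lemma 2.1, applied to (3.1), shows that $T$ is cofinal.

In cases (a) and (b), this contradicts 3°. In case (c), we compose $T$ with the positive surjection $\ell^1\to c_0$, $b\mapsto\sum_nb_nv_n$, where $(v_n)$ is dense in the positive part of $B_{c_0}$. The composition is cofinal, again contrary to 3°.

Now let $E$ be a Banach lattice. Positive surjections are cofinal, so 3° implies 6°.

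6° ⇒ 5°. Carry out the preceding construction for a disjoint vanishing sequence. Passing to blocks preserves disjointness. For $a\in Z^*$, the two functionals

$$T^*a^\pm=\sup_N\sum_{n\le N}a_n^\pm k_n'$$

are disjoint, and so $|T^*a|=T^*|a|$. Hence (3.4) holds for all $a\in Z^*$, which makes $T$ surjective. The composition in case (c) is then surjective too. This contradicts 6°.

5° ⇒ 2°. Let $(k_n')$ be vanishing, with $\|k_n'\|=1$. We construct a disjoint vanishing sequence, using Proposition 2.2 (2°).

Suppose first that the norm of $E^*$ is not order continuous. Then there are disjoint functionals $0\le d_n'\le d'$ with $\|d_n'\|\ge\delta>0$. If a nonnegative combination $h'=\sum_{n\ge m}a_nd_n'$ has norm at most $1$, then $a_n\le1/\delta$. Consequently,

$$0\le h'(k)\le\delta^{-1}\sum_{n\ge m}d_n'(k)\qquad(k\in K).$$

Since $\sum_nd_n'(k)\le d'(k)$, the sequence $(d_n')$ is vanishing.

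Suppose next that the norm of $E^*$ is order continuous. Here we use the disjointification method going back to Kadec and Pełczyński [13]. For fixed $d'\ge0$, the sequence $(k_n'\wedge d')$ is weak* null and lies in the weakly compact interval $[0,d']$. It is therefore weakly null, and hence norm null. After passing to a subsequence, we have

$$\|k_n'\wedge k_j'\|\le2^{-n-j-1}\qquad(n\ne j).$$

Define

$$d_n':=\Big(k_n'-\sum_{j\ne n}k_n'\wedge k_j'\Big)^+.$$

Since $d_n'\le(k_n'-k_j')^+$ for $j\ne n$, these functionals are pairwise disjoint. Moreover, $\|k_n'-d_n'\|\le2^{-n-1}$, so $\|d_n'\|\ge1/2$. If a nonnegative combination $\sum_{n\ge m}a_nd_n'$ has norm at most $1$, then $a_n\le2$. Its distance from $\sum_{n\ge m}a_nk_n'$ is then at most $2^{1-m}$. Thus $(d_n')$ is vanishing. □

**Remark 3.1.** If $K$ is sequentially normally compact at $0$, then weak* null sequences in $K^+$ are norm null, and 2° follows by taking $h_m'=k_m'/\|k_m'\|$. For Banach lattices, this sequential condition is called the dual positive Schur property. Wnuk [22] characterized it by the positive Grothendieck property of $E$ together with the positive Schur property of $E^*$. He also described the positive Grothendieck property by the absence of positive surjections onto $c_0$, which is one half of 6°. For related properties of Orlicz function spaces, see Leung [17].

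Assertion 2° allows unbounded sums of coefficients in the combinations $h_m'$. Example 4.1 will show that it is strictly weaker than the dual positive Schur property.

### 3.3. Orlicz spaces

Let $\Phi:\mathbb R_+\to\mathbb R_+$ be convex, with $\Phi(0)=0$ and $\Phi(s)>0$ for $s>0$. We normalize $\Phi(1)=1$ and treat two cases together:

- the *function case*: $\mu$ is Lebesgue measure on $[0,1]$, and $J:=[1,\infty)$;
- the *sequence case*: $\mu$ is counting measure on $\mathbb N$, and $J:=(0,1]$.

Put $\rho(y):=\int\Phi(|y|)\,d\mu$. The Orlicz space $L^\Phi(\mu)$ consists of the measurable functions $y$ with $\rho(y/\lambda)<\infty$ for some $\lambda>0$. It is a Banach lattice with closed unit ball $\{\rho\le1\}$.

Its positive cone is never solid. In the function case, every set of positive measure carries an unbounded element of the space. In the sequence case, all elements tend to zero, while the unit vectors have norm one.

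Consider the growth condition

$$c_p:=\inf\Big\{\frac{\Phi(t)\,s^p}{\Phi(s)\,t^p}\ \Big|\ s,t\in J,\ s\le t\Big\}>0\qquad\text{for every }p\in\mathbb N.\tag{G}$$

It says that the lower Matuszewska–Orlicz index of $\Phi$ is infinite, at infinity in the function case and at zero in the sequence case.

**Theorem 3.3.** *In both cases, the positive cone $K$ of $E=L^\Phi(\mu)$ is supporting if and only if (G) holds.*

*Proof.* *Sufficiency.* Put $\Phi_0:=(\Phi-1)^+$ in the function case and $\Phi_0:=\Phi$ in the sequence case. The functional $\rho_0(y):=\int\Phi_0(|y|)\,d\mu$ is convex and satisfies $\rho_0\le\rho\le\rho_0+1$. For finitely or countably many $y_i\in K$, we have

$$\rho_0\Big(\sup_iy_i\Big)\le\sum_i\rho_0(y_i)\le\rho_0\Big(\sum_iy_i\Big).\tag{3.5}$$

Furthermore,

$$\rho_0(\lambda y)\le\lambda^p/c_p\qquad(y\in K\cap B_E,\ 0<\lambda\le1).\tag{3.6}$$

Indeed, wherever $\Phi_0(\lambda y)>0$, both $\lambda y$ and $y$ take values in $J$, so $\Phi(\lambda y)\le\lambda^p\Phi(y)/c_p$ there.

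Let $(k_n')$ be a disjoint sequence in $K^+$ with $\|k_n'\|=1$. By Theorem 3.2, it suffices to show that it is not vanishing. For $t>0$, define

$$\phi_n(t):=\inf\{\rho_0(y)\mid y\in K,\ k_n'(y)\ge t\}.$$

Since $\rho_0(y)\le1$ implies $\|y\|\le2$, we have $\phi_n(4)\ge1$. Applying (3.6) to some $y\in K\cap B_E$ with $k_n'(y)\ge1/2$ gives

$$\phi_n(t)\le(2t)^p/c_p\qquad(0<t\le1/2).$$

Fix $m\in\mathbb N$ and put $M:=2^{m+1}$. The last estimate with $p=m+2$ provides an integer $N\ge3$, independent of $n$, such that $\phi_n(2^{2-N})<M^{-N}$. For each $n$, there is therefore $j_n\in\{0,\dots,N-1\}$ such that $t_n:=2^{2-j_n}$ and $w_n:=M^{-j_n}$ satisfy

$$\phi_n(t_n)\ge w_n,\qquad\phi_n(t_n/2)<w_n/M.\tag{3.7}$$

With $a_n:=w_n/t_n$, we claim that

$$a_nk_n'(y)\le w_n+\rho_0(y)\qquad(y\in K).\tag{3.8}$$

This is clear if $k_n'(y)\le t_n$. Otherwise, put $\lambda:=t_n/k_n'(y)<1$. Then $w_n\le\rho_0(\lambda y)\le\lambda\rho_0(y)$, which gives (3.8).

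Since $M^{-N}\le w_n\le1$, there is a finite set $I\subseteq\{m,m+1,\dots\}$ with $1\le\sum_{n\in I}w_n\le2$. Put

$$h_m':=\sum_{n\in I}a_nk_n'.$$

By disjointness, this sum is also the supremum of its terms. The Riesz–Kantorovich formula, (3.8) and (3.5) yield, for $y\in K$,

$$h_m'(y)=\sup\Big\{\sum_{n\in I}a_nk_n'(y_n)\ \Big|\ y_n\in K,\ \sum_{n\in I}y_n=y\Big\}\le2+\rho_0(y).$$

Hence $\|h_m'\|\le3$.

By (3.7), there are $v_n\in K$ with $k_n'(v_n)\ge t_n/2$ and $\rho_0(v_n)<w_n/M$. The function $u_m:=\sup_{n\in I}v_n$ satisfies

$$\rho_0(u_m)\le2/M=2^{-m},\qquad h_m'(u_m)\ge\tfrac12\sum_{n\in I}w_n\ge\tfrac12.$$

Finally, $u:=\sup_mu_m$ satisfies $\rho_0(u)\le1$ by (3.5), so $u\in K$. Since $h_m'(u)\ge1/2$ for all $m$, the sequence $(k_n')$ is not vanishing.

*Necessity.* Suppose that $c_p=0$, and put $M:=2^p$. We construct functionals whose values can be doubled at a controlled cost in $\rho$. The construction is related to the averaging by which Lindenstrauss and Tzafriri find copies of $\ell^p$ in Orlicz spaces (see [18, Sec. 4.a]).

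For $n\in\mathbb N$, put $\varepsilon:=2^{-n-3}$ and choose $s\le t$ in $J$ with

$$\Phi(t)/\Phi(s)\le(\varepsilon t/s)^p.$$

In the function case, we also require $\Phi(s)\ge2^{n+2}M$. This is possible because $\Phi(r)/r^p$ is continuous and positive on each interval $[1,R]$, so the infimum defining $c_p$ remains zero under the restriction $s\ge R$.

Let $N\ge0$ be the integer with $M^N\le\Phi(t)/\Phi(s)<M^{N+1}$. Then

$$2^Ns/t\le\varepsilon.\tag{3.9}$$

Choose $\nu\in[1/\Phi(t),2/\Phi(t)]$, taking an integer in the sequence case. Let $S_n$ be the union of disjoint sets $A_0,\dots,A_{N+1}$ with $\mu(A_j)=M^j\nu$. The set $S_n$ is finite in the sequence case. In the function case, $\mu(S_n)\le4M/\Phi(s)\le2^{-n}$. We can therefore choose the sets $S_n$ pairwise disjoint.

Let $m_j(y)$ be the mean of $y$ over $A_j$, and define $k_n'\in K^+\setminus\{0\}$ by

$$k_n'(y):=\frac1t\sum_{j=0}^{N+1}2^jm_j(y).$$

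For $y\in K$ supported in $S_n$ with $\rho(y)\le1$, put

$$\widehat y:=4\varepsilon t\,\mathbf 1_{A_0}+\sum_{j=0}^Nm_j(y)\mathbf 1_{A_{j+1}}.$$

Since $\mu(A_{N+1})\ge1/\Phi(s)$, Jensen's inequality gives $m_{N+1}(y)\le s$. By (3.9),

$$k_n'(\widehat y)=4\varepsilon+2k_n'(y)-2^{N+2}m_{N+1}(y)/t\ge2k_n'(y).\tag{3.10}$$

Jensen's inequality and $\Phi(4\varepsilon t)\le4\varepsilon\Phi(t)$ also give

$$\rho(\widehat y)\le8\varepsilon+M\rho(y)=2^{-n}+M\rho(y).\tag{3.11}$$

Now fix $y\in B_E$. We claim that, for every integer $r\ge0$, there are $n_r\in\mathbb N$ and functions $y_n^r\in K$ supported in $S_n$, for $n\ge n_r$, such that

$$\sum_{n\ge n_r}\rho(y_n^r)\le1,\qquad k_n'(y_n^r)\ge2^rk_n'(|y|).$$

For $r=0$, take $y_n^0:=|y|\mathbf 1_{S_n}$. For the induction step, replace each $y_n^r$ by $\widehat{y_n^r}$. The second requirement follows from (3.10). By (3.11), the new series converges, so its sum is at most $1$ after finitely many terms are discarded.

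The function $v_r:=\sum_{n\ge n_r}y_n^r$ has norm at most $1$, and $y+2^{-r}v_r\in D(k_n')$. Thus the cone $D(k_n')$ is norm dense. A functional that is nonnegative on it belongs to $K^+\subseteq E^*$, and hence is zero. By Theorem 3.1, $K$ is not supporting. □

## 4. Duality for abstract vector optimization problems

### 4.1. Primal and dual problems

From now on, assume $K\ne\ell(K)$. Let $X,V$ be real linear spaces, $\widehat\Omega\subseteq X$ a convex set, and $C\subseteq V$ a convex cone. Given $f:\widehat\Omega\to E$ and $g:\widehat\Omega\to V$, consider

$$f(x)\to\min\text{ w.r.t. }K,\qquad x\in\Omega:=\{x\in\widehat\Omega\mid g(x)\in-C\},\tag{P}$$

where $\Omega\ne\emptyset$. The *upper image* of (P) is $f[\Omega]+K$. The set of minimal elements of $Y\subseteq E$ is

$$\operatorname{MIN}(Y,K):=\{\bar y\in Y\mid\forall y\in Y:\ y\leqq\bar y\Rightarrow\bar y\leqq y\}.$$

The feasible set of Jahn's dual problem, denoted by $\Psi^2$ in [10], is

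$$\Psi:=\{\bar y\in E\mid\exists k'\in K^+\setminus\ell(K^+),\ c'\in C^+\ \forall x\in\widehat\Omega:\ (k'\circ f+c'\circ g)(x)\ge k'(\bar y)\}.$$

A scalar problem $\inf_\Omega\varphi$ is *normal* if

$$\inf_\Omega\varphi=\sup_{c'\in C^+}\inf_{\widehat\Omega}(\varphi+c'\circ g),$$

and *stable* if, in addition, the supremum is attained.

We call (P) *regular* if its upper image is convex and $\inf_\Omega k'\circ f$ is stable for all $k'\in K^+\setminus\ell(K^+)$. The latter requirement is condition (R4) of [10]. We call (P) *closed* if its upper image is $\tau_c$-closed. For a regular problem with upper image $P$, the definitions give

$$\Psi=\{\bar y\in E\mid\exists k'\in K^+\setminus\ell(K^+):\ k'(\bar y)\le\inf\nolimits_Pk'\}.\tag{4.1}$$

We say that *strong duality* holds if

$$\operatorname{MIN}(f[\Omega],K)\subseteq\Psi.$$

By [10, Th. 4.2], the minimal elements are then weakly maximal in $\Psi$. We state our results in terms of $\Psi$ itself, because weak maximality imposes no further restriction when $\operatorname{icor}K=\emptyset$.

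**Remark 4.1.** We will use two elementary facts.

1° Every nonempty convex upper set $P$ is the upper image of a regular problem: take $X=E$, $\widehat\Omega=P$, $f=\operatorname{id}_E$ and $g=0$.

2° A minimal element $\bar y$ of $f[\Omega]$ does not belong to $\operatorname{cor}(f[\Omega]+K)$, because $\bar y-k\notin f[\Omega]+K$ for all $k\in K\setminus\ell(K)$.

### 4.2. Duality without closedness

The construction in the next proof is an ordered version of Klee's ubiquitous convex sets [16].

**Theorem 4.1.** *Strong duality holds for all regular problems if and only if $K$ is solid.*

*Proof.* For solid $K$, combine Remark 4.1 (2°), Proposition 2.1 (2°) and (4.1).

Suppose that $K$ is not solid. It suffices to find a convex cone $P\supseteq K$ with $P\cap(-K)\subseteq K$ such that every functional nonnegative on $P$ vanishes on $K$. For the problem in Remark 4.1 (1°), the point $0$ is then minimal but does not belong to $\Psi$.

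If $K$ is not generating, choose a nonzero $h'\in E'$ vanishing on $K$, and take $P:=K\cup\{h'>0\}$. This set contains a translate of $K-K$ and has the required properties.

Let $K$ be generating. For $U\subseteq K$, consider the subspace

$$I(U):=\{y\in E\mid\exists w\in\operatorname{cone}U:\ -w\leqq y\leqq w\}.$$

It satisfies

$$k_1,k_2\in K,\quad k_1+k_2\in I(U)\quad\Longrightarrow\quad k_1,k_2\in I(U).\tag{4.2}$$

Since $I(K)=E$, there is a set $U\subseteq K$ of least cardinality $\kappa$ with $I(U)=E$. This set is infinite, since otherwise the sum of its elements would belong to $\operatorname{cor}K$.

Write $U=\{u_\alpha\mid\alpha<\kappa\}$ and $I_\alpha:=I(\{u_\beta\mid\beta<\alpha\})$. The $I_\alpha$ form an increasing chain of proper subspaces with union $E$, and none of them contains $K$. Define

$$P:=K\cup\bigcup_{\alpha<\kappa}\big(I_\alpha+(K\setminus I_\alpha)\big).$$

By (4.2), the sum of points with indices $\alpha\le\beta$ lies in $I_\beta+(K\setminus I_\beta)$. Likewise, $P+K\subseteq P$. Hence $P$ is a convex cone. Again by (4.2), the sets $I_\alpha+(K\setminus I_\alpha)$ do not meet $-K$.

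Finally, $P$ contains a translate of each $I_\alpha$. A functional nonnegative on $P$ therefore vanishes on every $I_\alpha$, and so on $E$. □

### 4.3. Main vector duality theorem

For one implication, we need the following assumption:

$$\text{there is a seminorm }q\text{ on }E\text{ with }\inf_{k\in K}q(k_0+k)>0\text{ for all }k_0\in K\setminus\ell(K).\tag{4.3}$$

It holds if $K$ is closed w.r.t. some norm. It also holds, with $q=|k'(\cdot)|$, if some $k'\in K^+$ is positive on $K\setminus\ell(K)$.

**Theorem 4.2.** *Consider the following assertions:*

1° *$K$ is supporting.*

2° *Every closed regular problem satisfies $\Psi=E\setminus\operatorname{cor}(f[\Omega]+K)$.*

3° *Strong duality holds for every closed regular problem.*

*Then 1° ⇔ 2° ⇒ 3°. Under (4.3), all three are equivalent. Under (2.1), they are equivalent to assertions 2°–4° of Theorem 3.2, and a regular problem is closed if and only if its upper image is algebraically closed.*

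*Proof.* 1° ⇒ 2°. Let $P$ be the upper image. A nonzero functional cannot attain its minimum over $P$ at a core point, so (4.1) gives $\Psi\cap\operatorname{cor}P=\emptyset$. Definition 3.1 gives $P\setminus\operatorname{cor}P\subseteq\Psi$. Since $K$ is generating, Proposition 2.1 (1°) gives $E\setminus P\subseteq\Psi$.

The implications 2° ⇒ 1° and 2° ⇒ 3° follow from Remark 4.1 and (4.1).

Now assume (4.3), and suppose that $K$ is not supporting. We first find a $\tau_c$-closed convex upper set $Q\ni0$ and a vector $u\in E$ such that

(a) $Q+\mathbb R_+u\subseteq Q$;

(b) $-tu\notin Q$ for all $t>0$;

(c) no element of $K^+\setminus\ell(K^+)$ is nonnegative on $Q$.

If $K$ is not generating, take $Q:=\{h'\ge0\}$, where $h'$ vanishes on $K$ and $h'(u)=1$. Otherwise, Definition 3.1 provides $Q$ with (c) and a vector $v$ with $-tv\notin Q$ for all $t>0$. Write $v=u-k$ with $u,k\in K$. Then (a) and (b) hold.

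The function $d(y):=\inf_{k\in K}q(y-k)$ is nonnegative, sublinear and $\tau_c$-continuous. It satisfies $d(y+k)\le d(y)$ for $k\in K$. In view of (a),

$$P:=\{y\in E\mid y-d(y)^2u\in Q\}$$

is a $\tau_c$-closed convex upper set containing $0$.

If $k_0\in K$ and $-k_0\in P$, then $-d(-k_0)^2u\in Q+K=Q$. By (b), $d(-k_0)=0$, and (4.3) yields $k_0\in\ell(K)$. Thus $0\in\operatorname{MIN}(P,K)$.

For $y\in Q$ and $\varepsilon>0$, put $z:=y+\varepsilon u$. For small $t>0$,

$$tz-d(tz)^2u=ty+t\big(\varepsilon-t\,d(z)^2\big)u\in Q,$$

and so $tz\in P$. Letting $\varepsilon\to0$, we see that every functional nonnegative on $P$ is nonnegative on $Q$. By (c), the problem associated with $P$ in Remark 4.1 (1°) has $0\notin\Psi$. Hence 3° fails.

The last assertion follows from Theorem 3.2 and Lemma 2.2, since (2.1) implies (4.3). □

### 4.4. Constraint cones

In this subsection, $V$ is a Banach space and $C\subseteq V$ is a closed generating convex cone. The space $X$ ranges over Banach spaces and $\widehat\Omega$ over their closed convex subsets, always with $\Omega\neq\emptyset$. A map $g$ is *$C$-convex* if its epigraph $\{(x,v)\mid v-g(x)\in C\}$ is convex. We consider the constraint qualification of Karlin [14]:

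$$\forall c'\in C^+\setminus\{0\}\ \exists x\in\widehat\Omega:\quad c'(g(x))<0.\tag{KC}$$

**Lemma 4.1.** *Suppose that $C$ is supporting, that $g$ is continuous and $C$-convex, and that (KC) holds. Let $x_0\in\Omega$, $r>0$ and $U:=\widehat\Omega\cap(x_0+rB_X)$. Then $0\in\operatorname{int}(g[U]+C)$.*

*Proof.* The set $A:=g[U]+C$ contains $0$. It is the projection of the closed convex set $\{(x,v)\in U\times V\mid v-g(x)\in C\}$.

Let $c'\in C^+\setminus\{0\}$, and choose $x$ by (KC). The convex function $c'\circ g$ is negative on $(x_0,x]$, so $c'$ takes a negative value on $A$. Since $\operatorname{cl}A$ is a closed convex upper set, Definition 3.1 gives $0\in\operatorname{cor}(\operatorname{cl}A)$. Now apply Lemma 2.1. □

**Theorem 4.3.** *For a closed generating convex cone $C$ in a Banach space $V$, the following assertions are equivalent:*

1° *$C$ is supporting.*

2° *Whenever $\varphi:\widehat\Omega\to\mathbb R$ is continuous and convex, $g$ is continuous and $C$-convex, and (KC) holds, the problem $\inf_\Omega\varphi$ is stable.*

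3° *Every problem as in 2° is normal.*

4° *Whenever $\varphi:X\to\mathbb R$ and $g:X\to V$ are continuously differentiable and $\bar x$ is a local minimizer of $\varphi$ on $\Omega$, there is a nonzero pair $(\lambda,c')\in\mathbb R_+\times C^+$ with*

$$c'(g(\bar x))=0,\qquad\big(\lambda\,\mathrm D\varphi(\bar x)+c'\circ\mathrm Dg(\bar x)\big)(x-\bar x)\ge0\quad\text{for all }x\in\widehat\Omega.$$

*Proof.* 1° ⇒ 2°. The value function

$$\vartheta(v):=\inf\{\varphi(x)\mid x\in\widehat\Omega,\ v-g(x)\in C\}$$

is convex. Apply Lemma 4.1 with $r$ so small that $\varphi$ is bounded above on $U$. It follows that $\vartheta$ is bounded above near $0$.

If $\vartheta(0)=-\infty$, then $c'=0$ proves stability. Otherwise, $\vartheta$ is continuous at $0$ and has a subgradient $-c'$ there. Since $\vartheta(c)\le\vartheta(0)$ for $c\in C$, we have $c'\in C^+$. Moreover,

$$\varphi(x)\ge\vartheta(g(x))\ge\vartheta(0)-c'(g(x))\qquad(x\in\widehat\Omega).$$

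Together with weak duality, this proves stability. The implication 2° ⇒ 3° is immediate.

1° ⇒ 4°. Put $g_0(x):=g(\bar x)+\mathrm Dg(\bar x)(x-\bar x)$. If (KC) fails for $g_0$, then some nonzero $c'\in C^+$ is nonnegative on $g_0[\widehat\Omega]$. Evaluating at $\bar x$ gives $c'(g(\bar x))=0$, so $(0,c')$ is as required.

Otherwise, Lemma 4.1 gives $0\in\operatorname{int}(g_0[\widehat\Omega]+C)$. This is Robinson's constraint qualification, under which the conclusion of 4° holds with $\lambda=1$ by Zowe and Kurcyusz [23].

It remains to show that 3° and 4° both fail if $C$ is not supporting. In that case, there are a closed convex upper set $Q\ni0$ and $u\in V$ such that $-tu\notin Q$ for all $t>0$, and such that every nonzero $c'\in C^+$ takes a negative value on $Q$. Define

$$H:=\operatorname{cl}\big(\mathbb R_+(Q\times\{1\})\big)\subseteq V\times\mathbb R,\qquad\widehat\Omega:=H\times[0,1],$$

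$$\varphi(v,s,t):=-t,\qquad g(v,s,t):=v+tu.$$

Condition (KC) holds. Every $(v,s)\in H$ satisfies $s\ge0$ and $v/(s+1)\in Q$. Thus feasibility implies $-tu/(s+1)\in Q$, and hence $t=0$. The origin is therefore optimal, with value $0$.

For nonzero $c'\in C^+$, the function $c'\circ g$ is unbounded below on $H\times\{0\}$. Hence the dual value is $-1$, attained at $c'=0$, and 3° fails. For the same reason, the inequality in 4° at the origin forces $c'=0$. It then forces $\lambda=0$, so 4° fails too. □

For continuous convex data, we obtain strong duality without assuming stability or closedness of the upper image.

**Theorem 4.4.** *Let $X,E,V$ be Banach spaces, and let $K$ and $C$ be closed supporting cones. Suppose that $\widehat\Omega$ is closed and convex, $f$ is continuous and $K$-convex, $g$ is continuous and $C$-convex, and (KC) holds. Then (P) is regular and strong duality holds.*

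*Proof.* The set $\Omega$ is closed and convex, and the upper image is convex. Each $k'\circ f$ with $k'\in K^+$ is continuous and convex, so (P) is regular by Theorem 4.3.

Suppose that a minimal element $\bar y=f(\bar x)$, with $\bar x\in\Omega$, does not belong to $\Psi$. By (4.1), every nonzero $k'\in K^+$ takes a negative value on $f[\Omega]-\bar y$. Apply Lemma 4.1 to the cone $K$ and the map $f-\bar y$ on $\Omega$. It yields $\bar y\in\operatorname{int}(f[\Omega]+K)$, contrary to Remark 4.1 (2°). □

**Example 4.1.** 1° In the function case, let

$$\Phi(s):=\frac{e^{s^\alpha}-1}{e-1},\qquad\alpha\ge1.$$

For each $p$, the function $\Phi(s)/s^p$ is eventually increasing, so (G) holds. The choices $\alpha=1$ and $\alpha=2$ give the subexponential and the subgaussian random variables. Their positive cones can serve as ordering cones and as constraint cones in Theorem 4.4. By Corollary 3.1, their intrinsic cores and quasi-relative interiors are empty. In contrast, (G) fails in the function case for every $\Phi$ of at most polynomial growth.

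2° In the sequence case, let $\Phi(s):=e^{2-2/s}$ for $0<s\le1$, and $\Phi(s):=2s-1$ for $s\ge1$. For each $p$, the function $\Phi(s)/s^p$ is increasing near zero, so (G) holds. The space is

$$E=\Big\{y\in\mathbb R^{\mathbb N}\ \Big|\ \exists\lambda>0:\ \sum_{y_n\ne0}e^{-\lambda/|y_n|}<\infty\Big\}\subseteq c_0.$$

The coordinate functionals are positive, have norm one, and are weak* null. Hence the positive cone is not sequentially normally compact at $0$, and $E$ lacks the dual positive Schur property. Nevertheless, all assertions of Theorems 4.2 and 4.3 hold for this cone.

3° The use of the full dual cone is essential. In the space from 2°, consider the closed upper image

$$P:=\{y\in E\mid\forall n:\ y_n\ge-2^{-n}\}.$$

Since $0\notin\operatorname{int}P=\operatorname{cor}P$, the origin is dual feasible. However, $P$ contains $\pm2^{-n}e_n$, so every associated weight vanishes on all unit vectors $e_n$. Thus the weights may be singular functionals, as they may be for the solid cone of $\ell^\infty$.

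## 5. Conclusions

We have determined how far solidness can be relaxed in Jahn's duality with weights in $K^+\setminus\ell(K^+)$. For arbitrary regular problems, it cannot be relaxed. For closed regular problems, the identity $\Psi=E\setminus\operatorname{cor}(f[\Omega]+K)$ characterizes the supporting cones, and so does strong duality under (4.3).

For closed generating cones in Banach spaces, this property means that every separable space reached by a cofinal operator has a solid cone. The same property governs Karlin's constraint qualification and the Fritz John rule. In the Orlicz spaces considered here, it reduces to the growth condition (G).

Our results do not address the dual problem with strictly positive weights, which [10] associates with proper minimality. It would also be of interest to find explicit criteria like (G) for general rearrangement invariant spaces and for cones of positive operators.
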